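# Inexact secant methods with an optimal number of Jacobian products for strongly convex and locally regular equality constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix-free method for equality constrained optimization sees the constraint Jacobian only through products with vectors. We determine, up to absolute constants, how many such products are needed for two classes of problems. Let $p$ be the number of degrees of freedom, $\kappa$ the condition number of the Jacobian, $K$ the ratio of the Hessian norm to the least curvature, and $\ell=\log(1/\varepsilon)$. For linear constraints and a smooth strongly convex objective, an inexact secant method reaches relative accuracy $\varepsilon$ with
$$O\big(\kappa\,[\,\ell+p\log(1+\ell\sqrt K/p)\,]\big)$$
products and $O(\ell\sqrt K)$ gradients. If $\varepsilon\le1/(K\kappa)$, the same bound on products holds for nonlinear problems, started near a regular solution whose Lagrangian Hessian is positive definite on the null space. Conversely, for $p\ge4$, $\kappa\ge5$, $\varepsilon\le10^{-6}$ and an unrestricted number of variables, every randomized algorithm needs this many products, even for a known quadratic objective.

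**Keywords:** constrained optimization; inexact method; secant method; matrix-free method; oracle complexity.

**AMS Classification:** 90C30, 90C53, 90C60, 65K05.

## 1 Introduction

This paper concerns the cost of solving
$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to } c(x)=0,\tag{1.1}$$
with $c:\mathbb R^n\to\mathbb R^m$, when the $n\times m$ matrix $A(x)=\nabla c(x)$ is too large to form or factorize. We call one evaluation of $A(x)w$, $A(x)^Tv$ or $c(x)$ a *Jacobian product*. The problem has $p=n-m\ge1$ degrees of freedom.

The secant methods of Fontecilla [7] project a quasi-Newton step onto the null space of $A^T$ and add a step towards feasibility. With large problems in mind, Wang, Cai and Zhu [19] allow a residual in the quasi-Newton system and globalize the method by a filter. Their projections and pseudo-inverses are still exact, and their analysis concerns outer iterations. Byrd, Curtis and Nocedal [2, 3], Heinkenschloss and Ridzal [9], and Smee and Roosta [18] show that the linear algebra with $A$ may be inexact as well. The purpose of inexactness is to save work, so one wants to know the least total work that any method can achieve.

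One answer is known for linear constraints and a strongly convex objective with condition number $K$. Let $\kappa$ be the condition number of $A$ and $\ell=\log(1/\varepsilon)$. Salim, Condat, Kovalev and Richtárik [16], following Scaman et al. [17], use $O(\ell\sqrt K)$ gradients and $O(\kappa\ell\sqrt K)$ Jacobian products. They show that this is optimal among methods that stay in the span of the computed vectors, when $p$ is unbounded. For small $p$ one can instead compute a null space basis by $p$ accurate projections, with about $\kappa p\ell$ products. In both bounds the cost $\kappa\ell$ of solving one linear system [6, 15] is multiplied by a large factor.

We show that the true cost is $\kappa\Phi$, where
$$\Phi=\ell+p\log\Big(1+\frac{\ell\sqrt K}{p}\Big).\tag{1.2}$$

* For linear constraints and a smooth strongly convex objective, $O(\kappa\Phi)$ products and $O(\ell\sqrt K)$ gradients suffice from any starting point (Theorem 3.1).
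* If the objective is strongly convex only on the affine feasible set, $O(\kappa(\ell+p\log 2K))$ products suffice (Theorem 3.2).
* For nonlinear $f$ and $c$ and $\varepsilon\le1/(K\kappa)$, $O(\kappa\Phi)$ products suffice near a solution with a full rank Jacobian and the second order sufficient condition (Theorem 4.1).
* For $p\ge4$, $\kappa\ge5$ and $\varepsilon\le10^{-6}$, every randomized algorithm needs $\Omega(\kappa\Phi)$ products on some strongly convex quadratic program of sufficiently large size (Theorem 5.1).

For $p\ge\ell\sqrt K$ we have $\Phi\asymp\ell\sqrt K$, which is the bound of [16]. For $p\le\ell K^{1/4}$ we have $\Phi\asymp\ell+p\log K$. In this range optimization costs one linear solve to full accuracy, plus one solve to $\log K$ digits for each degree of freedom, and neither term can be avoided. For example, if $p=\ell$ and $K=\ell^4$, the better of the two earlier bounds is $\kappa\ell^2$, while the true order is $\kappa\ell\log\ell$.

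The method applies the secant update to the projection operator, where [7, 19] apply it to the Hessian. A low rank matrix stands in for the projection and is corrected only when a residual test fails. This happens at most $2p$ times, whatever $n$ is. For one quadratic program, an upper bound of this kind can also be derived from classical estimates for outlying eigenvalues [1]. The main new points are the upper bounds for nonquadratic problems and the lower bound. We work in exact arithmetic, take $K$ and $\kappa$ as known, and count only oracle calls.

Section 2 describes the algorithm. Sections 3 and 4 contain the global and the local analysis, and Section 5 proves the lower bound.

## 2 Algorithm

All norms are Euclidean unless stated otherwise, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We take $K\ge1$, $\kappa\ge2$ and $\ell\ge1$. For a fixed matrix $A$, let $P$ be the orthogonal projection onto the null space of $A^T$. We first approximate $P$ by a polynomial.

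**Lemma 2.1.** For $\delta\in(0,\frac12]$ there is a polynomial $\psi$ of degree $O(\kappa\log(1/\delta))$ such that $\psi(s)>0$ and $1-\delta\le s\psi(s)^2\le1$ on $[\kappa^{-2},1]$.

**Proof.** Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil\frac\kappa2\log\frac8\delta\rceil$. Put $a(s)=(1+\kappa^{-2}-2s)/(1-\kappa^{-2})$ and $r_t(s)=T_k(a(s))/T_k(a(-t^2))$. On the interval, $|r_t|\le1/T_k(a(0))\le2e^{-2k/\kappa}\le\delta/4$. Since $r_t(-t^2)=1$, the function
$$\psi_0(s)=\frac2\pi\int_0^\infty\frac{1-r_t(s)}{s+t^2}\,dt$$
is a polynomial of degree less than $k$. It satisfies $|\sqrt s\,\psi_0(s)-1|\le\delta/4$. Take $\psi=\psi_0/(1+\delta/4)$. $\square$

Suppose that the singular values of $A$ lie in $[1/\kappa,1]$, and put
$$\hat A=A\psi(A^TA).\tag{2.1}$$
Then $I-\hat A\hat A^T$ is the identity on the null space of $A^T$ and has eigenvalues in $[0,\delta]$ on the range of $A$. Applying it costs $O(\kappa\log(1/\delta))$ Jacobian products.

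The basic routine is called $q$ times. Each call approximately minimizes a $\nu$-strongly convex function
$$F(z)=\varphi(z)+\tfrac12z^T(I-E)z,\tag{2.2}$$
where $0<\nu\le1$. The convex differentiable function $\varphi$ may change between calls. The symmetric matrix $E$ is fixed, is expensive to apply, and satisfies
$$0\preceq E\preceq I,\qquad\text{at most $p$ eigenvalues of $E$ exceed }\delta.\tag{2.3}$$
Each call is to reduce the error by a factor $\gamma\in(0,1)$. Given $q$, $\gamma$ and $\nu$, we set
$$J=\min\Big\{\Big\lceil\frac pq\Big\rceil,\Big\lceil\sqrt{\frac8{\gamma\nu}}\Big\rceil\Big\},\qquad\tau=\min\Big\{1,\frac{\gamma\nu J^2}8\Big\},\qquad\delta=\frac{\tau^4}{128}.\tag{2.4}$$

**Algorithm A**

1. Take a starting point $z_0$ and the matrix $W$ left by the previous call, with $W=0$ in the first call. Set $s_0=z_0$ and $j=1$.
2. Set $y=\big((j-1)z_{j-1}+2s_{j-1}\big)/(j+1)$ and compute $Ey$.
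3. Find $d$ with $\|\nabla\chi(d)\|\le\tau\|d\|$, where
$$\chi(d)=\varphi(y+d)+(y-Ey)^Td+\tfrac12d^T(I-W)d+\tau\|d\|^2.$$
4. Compute the residual $r=(E-W)d$. If $\|r\|>\tau\|d\|$, make the secant update
$$W\leftarrow W+\frac{rr^T}{r^Td}\tag{2.5}$$
and return to Step 3.
5. Set $z_j=y+d$ and $s_j=s_{j-1}-\frac j{4\tau}\nabla F(z_j)$. If $j=J$, return $z_J$. Otherwise increase $j$ by one and go to Step 2.

**Remark 1.** We call one pass through Steps 3 and 4 a *trial*. Step 3 does not use $E$, and $\nabla F(z_j)$ is obtained from $Ey$ and $Ed$. There are therefore at most two products with $E$ per trial.

**Remark 2.** Steps 2 and 5 are the accelerated proximal extragradient scheme of Monteiro and Svaiter [14], and (2.5) is the symmetric rank one update. Learning a matrix from rejected steps of a proximal extragradient method is an idea of [10]; see [13] for recent gradient bounds. What we add is a bound on the number of rejections that depends only on $p$.

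## 3 Global convergence

In this section the constraints are linear. After scaling $f$ and $c$, we assume the following.

**Assumptions G.**

- G1. $c(x)=A^Tx+c(0)$, and the $m$ singular values of $A$ lie in $[1/\kappa,1]$.
- G2. $\nabla f$ is $1$-Lipschitz on $\mathbb R^n$.
- G3. $f$ is $(1/K)$-strongly convex.

Let $x^*$ be the solution and $\bar x$ the projection of $x$ onto the feasible set. We measure the error and the initial scale by
$$\operatorname{err}(x)=f(\bar x)-f(x^*)+\|x-\bar x\|^2,\qquad\Delta=\operatorname{err}(x_0)+\|\nabla f(x^*)\|^2.\tag{3.1}$$
The last term is the error of a zero initial multiplier. Since $P\nabla f(x^*)=0$,
$$\|x-x^*\|^2/(2K)\le\operatorname{err}(x)\le\|x-x^*\|^2.\tag{3.2}$$

The next three lemmas use only (2.2)–(2.4). The first relies on a determinant, in the tradition of [4], but the determinant has order $p$ instead of $n$.

**Lemma 3.1.** Let $0<\tau\le1$ and $\delta=\tau^4/128$, and let $E$ satisfy (2.3). Starting from $W=0$, apply (2.5) to any sequence of vectors $d$ with $\|(E-W)d\|>\tau\|d\|$. Then $0\preceq W\preceq E$ throughout, and the sequence has at most $2p$ terms.

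**Proof.** We claim that $E-W=E^{1/2}\Pi E^{1/2}$ for an orthogonal projection $\Pi$. Initially $\Pi=I$. Normalize $\|d\|=1$ and put $w=\Pi E^{1/2}d$. Since $0\preceq E-W\preceq I$,
$$\|w\|^2=d^T(E-W)d\ge\|(E-W)d\|^2>\tau^2.$$
So the update is defined, and it replaces $\Pi$ by $\Pi_+=\Pi-ww^T/\|w\|^2$. This proves the claim, and with it $0\preceq W\preceq E$. Note that $\Pi_+E^{1/2}d=0$.

Let the columns of $U$ be orthonormal eigenvectors for the $p$ largest eigenvalues of $E$. Put $G=\delta I+U^T\Pi U$, and define $G_+$ likewise. By (2.3), $E^{1/2}d=U\xi+\zeta$ with $\|\xi\|\le1$ and $\|\zeta\|\le\sqrt\delta$. Hence
$$\xi^TG\xi\ge\|w-\Pi\zeta\|^2\ge\tau^2/4,\qquad\xi^TG_+\xi=\delta\|\xi\|^2+\|\Pi_+\zeta\|^2\le2\delta.$$
The matrix $G-G_+$ is positive semidefinite of rank at most one. Thus $\det G_+/\det G$ is the least eigenvalue of $G^{-1/2}G_+G^{-1/2}$, and it is at most $8\delta/\tau^2=\tau^2/16$. After $k$ updates,
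$$\delta^p\le\det G\le2^p(\tau^2/16)^k.$$
Since $\delta/2=(\tau^2/16)^2$, we get $k\le2p$. $\square$

In particular $\chi$ is $(\nu+2\tau)$-strongly convex, so Step 3 can be carried out, and every call terminates.

**Lemma 3.2.** If $z^*$ minimizes $F$, then
$$F(z_J)-F(z^*)\le\gamma\,(F(z_0)-F(z^*)),\qquad\|z_J-z^*\|^2\le\gamma\|z_0-z^*\|^2.$$

**Proof.** Let $g=\nabla F(z_j)$. We have $\nabla\chi(d)=g+r+2\tau d$, so the two tests give $\|g+2\tau d\|\le2\tau\|d\|$. Squaring yields $g^Td\le-\|g\|^2/(4\tau)$.

Put $a_j=j/(4\tau)$ and $b_j=j(j+1)/(8\tau)$. Then $b_j=b_{j-1}+a_j$, $b_jy=b_{j-1}z_{j-1}+a_js_{j-1}$ and $a_j^2\le b_j/(2\tau)$. By convexity,
$$\begin{aligned}
&b_j(F(z_j)-F(z^*))-b_{j-1}(F(z_{j-1})-F(z^*))\\
&\qquad\le b_jg^Td+a_jg^T(s_{j-1}-z^*)\\
&\qquad\le\tfrac12\|s_{j-1}-z^*\|^2-\tfrac12\|s_j-z^*\|^2.
\end{aligned}$$
Summing gives $F(z_J)-F(z^*)\le4\tau\|z_0-z^*\|^2/J^2\le\frac12\gamma\nu\|z_0-z^*\|^2$. Strong convexity gives both assertions. $\square$

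**Lemma 3.3.** The $q$ calls make at most $3qJ$ trials in total. With $Y=q\sqrt{8/(\gamma\nu)}$,
$$qJ\le\min\{p+q,2Y\},\qquad qJ\log\frac2\tau\le3(p+q)\log\Big(1+\frac Y{p+q}\Big).\tag{3.3}$$

**Proof.** There are $qJ$ accepted trials, and the first inequality follows from (2.4). Put $p'=q\lceil p/q\rceil\in[p,p+q]$.

If $\tau<1$, then $qJ=p'<Y$ and $1/\tau=(Y/p')^2$. There are at most $2p\le2qJ$ rejections, and $\log(2/\tau)\le3\log(1+Y/p')$.

If $\tau=1$, no trial is rejected, because $\|E-W\|\le1$. Here $Y\le p'$, so $qJ\log2\le2Y\log2\le2p'\log(1+Y/p')$.

In both cases (3.3) follows, because $t\log(1+Y/t)$ increases with $t$. $\square$

We now use Algorithm A inside the method of multipliers. Put
$$q_0=\min\{p,\lfloor\ell\rfloor\},\quad q=q_0+3,\quad\rho=5e^{\ell/q_0},\quad\gamma=\rho^{-3},\quad\nu=\frac1{K\rho}.$$
With $\delta$ from (2.4), let $B=\hat A\hat A^T$ and $E=I-B$. Then (2.3) holds, and $B(x-x^*)=\hat A\psi(A^TA)c(x)$ is computable. Set $w_0=0$. For $k=0,\dots,q-1$, obtain $x_{k+1}$ by calling Algorithm A from $x_k$ on
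$$F_k(x)=\frac{f(x)+w_k^Tx}\rho+\tfrac12(x-x^*)^TB(x-x^*),\tag{3.4}$$
and set $w_{k+1}=w_k+\rho B(x_{k+1}-x^*)$. Up to a constant, $F_k$ has the form (2.2), where $\varphi$ is $f/\rho$ plus a known linear function.

**Theorem 3.1.** Under Assumptions G, this method gives $\operatorname{err}(x_q)\le\varepsilon\Delta$ with $O(\kappa\Phi)$ Jacobian products. It can be implemented with $O(\ell\sqrt K)$ evaluations of $\nabla f$.

**Proof.** *Convergence.* Move the origin to $x^*$. Put $w^*=-\nabla f(0)$ and $h(x)=f(x)-f(0)+w^{*T}x$. Then $0\le h(x)\le\frac12\|x\|^2$ and $\|\nabla h\|^2\le2h$, so
$$h(x')\le2h(x)+\|x'-x\|^2\quad\text{for all }x,x'.\tag{3.5}$$
The vectors $w_k$ and $w^*$ lie in the range of $A$, where $\frac12I\preceq B\preceq I$. On that space let $\|w\|_*^2=w^TB^\dagger w$, and define
$$V_k=h(x_k)+\|w_k-w^*\|_*^2+\|Bx_k\|_*^2.$$
By (3.5), $V_0\le2\Delta$ and $\operatorname{err}(x_k)\le4V_k$.

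Up to a constant, $\rho F_k$ is the nonnegative function
$$G_k(x)=h(x)+\frac1{2\rho}\|w_k-w^*+\rho Bx\|_*^2.$$
We have $G_k(x_k)\le\rho V_k$. Evaluating at $-B^\dagger(w_k-w^*)/\rho$ gives $\min G_k\le V_k/\rho^2$. Lemma 3.2 therefore yields
$$h(x_{k+1})+\frac1{2\rho}\|w_{k+1}-w^*\|_*^2=G_k(x_{k+1})\le\frac{2V_k}{\rho^2}.$$
The first two terms of $V_{k+1}$ thus sum to at most $4V_k/\rho$. The third is
$$\rho^{-2}\|w_{k+1}-w_k\|_*^2\le2\rho^{-2}(1+4/\rho)V_k\le V_k/\rho.$$
Hence $V_{k+1}\le e^{-\ell/q_0}V_k$, and $\operatorname{err}(x_q)\le8e^{-3}\varepsilon\Delta\le\varepsilon\Delta$.

*Jacobian products.* A product with $E$ costs $O(\kappa\log(2/\tau))$. Since $q\le4p$, Lemma 3.3 bounds the total by $O(\kappa p\log(1+Y/p))$, where $Y=q\rho^2\sqrt{8K}$. If $\lfloor\ell\rfloor\le p$, then $\rho\le5e^2$ and $Y=O(\ell\sqrt K)$, so the total is $O(\kappa\Phi)$. Otherwise $p<\ell$ and $Y/p=O(\sqrt Ke^{2\ell/p})$. The total is then $O(\kappa[\ell+p\log(1+\sqrt K)])=O(\kappa\Phi)$.

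*Gradients.* As in [11], we solve Step 3 by a method that makes gradients small. Lee, Park and Ryu [12] prove the following for FISTA followed by FISTA-G. Let $\chi$ be the sum of a convex function with $L$-Lipschitz gradient and a convex function with an available proximal map, and let $\bar d$ minimize $\chi$. From $d_0$, $O(k)$ gradients of the first function produce a point at which $\chi$ has a subgradient of norm $O(L\|d_0-\bar d\|/k^2)$.

Here $L=K\nu$, the second function is an explicit convex quadratic, and $\chi$ is $\sigma$-strongly convex with $\sigma=\nu+2\tau$. Thus $O(1+\sqrt{K\nu/\sigma})$ gradients give $\|\nabla\chi\|\le\frac\sigma2\|d_0-\bar d\|$ and halve the distance to $\bar d$.

Start at $0$ and repeat this $\lceil\log_2(2\sigma/\tau)\rceil$ times, which is $O(\log\rho)$ because $\tau\ge\gamma\nu/8$. The result satisfies $\|\nabla\chi(d)\|\le\frac\tau2\|\bar d\|$. Hence $\|d\|\ge\frac34\|\bar d\|$, and the test in Step 3 holds.

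If $\lfloor\ell\rfloor\le p$, then $\rho=O(1)$, $J=O(\sqrt K)$ and $\tau=\Omega(J^2/K)$. There are $O(\ell J)$ trials, each using $O(\sqrt K/J)$ gradients. Otherwise $J=1$, and there are $O(p)$ trials, each using $O(\sqrt K\ell/p)$ gradients. $\square$

The usual hypothesis for secant methods is positive curvature on the null space alone [7, 19]. The additive bound holds globally under this weaker hypothesis.

**Theorem 3.2.** Suppose that G1 and G2 hold and that the restriction of $f$ to the feasible set is $(1/K)$-strongly convex. Then a point with $\operatorname{err}(x)\le\varepsilon\Delta$ can be computed with $O(\kappa(\ell+p\log2K))$ Jacobian products and finitely many gradients.

**Proof.** Take $\tau=1/(50K^{5/2})$ and $\delta=\tau^4/128$, and define $B$ and $E$ as before. Start with $x=x_0$, $w=0$ and $W=0$. One stage proceeds as follows.

Put $x'=x-B(x-x^*)$. Apply gradient descent from $\xi=0$ to
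$$G(\xi)=f(z)+w^Tz+\tau^2\|\xi\|^2,\qquad z=x'+W^{1/2}\xi,$$
until $\|\nabla G(\xi)\|\le\tau\|\nabla G(0)\|$. Let $g=\nabla f(z)+w$. If $\|(E-W)g\|>\tau\|g\|$, apply (2.5) with $d=g$ and repeat the stage. Otherwise replace $(x,w)$ by $(z,w-Bg)$.

For the analysis take $x^*=0$, and define $w^*$ and $h$ as above. Then $\|\nabla h(z)\|\le\|z\|$. Put $R=\|x\|+\|w-w^*\|$, and write $z=u+v$ with $u=Pz$. Since $x'=Ex$ and $W\preceq E$, we have $\|v\|\le\delta R+\sqrt\delta\|\xi\|$. Therefore
$$\begin{aligned}
G(\xi)-f(0)&\ge\frac{\|u\|^2}{2K}-\|u\|\|v\|-\tfrac12\|v\|^2-R\|v\|+\tau^2\|\xi\|^2\\
&\ge\frac{\|u\|^2}{4K}-2K\|v\|^2-\frac{R^2}2+\tau^2\|\xi\|^2\\
&\ge\frac{\|u\|^2}{4K}+\frac{\tau^2}2\|\xi\|^2-R^2.
\end{aligned}$$
So $G$ is bounded below and gradient descent stops. Since $G(\xi)\le G(0)\le f(0)+R^2$,
$$\|u\|\le3\sqrt KR,\quad\tau\|\xi\|\le2R,\quad\|v\|\le\tau R,\quad\|g\|\le5\sqrt KR.$$

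From $\nabla G(\xi)=W^{1/2}g+2\tau^2\xi$ and $\|\nabla G(0)\|\le R$ we get $\|Wg\|\le5\tau R$. In an accepted stage it follows that $\|Pg\|\le\|Eg\|\le10\tau\sqrt KR$. Strong convexity on the feasible set gives
$$\|u\|/K\le\|P\nabla f(u)\|\le\|Pg\|+\|v\|,$$
so $\|z\|\le12\tau K^{3/2}R$. Moreover $w-Bg-w^*=E(w-w^*)-B\nabla h(z)$. The new value of $R$ is thus at most $\delta R+2\|z\|\le R/(2K)$.

Initially $R^2\le4K\Delta$, and (3.2) still holds. Hence $1+\lceil\ell/\log2K\rceil$ accepted stages suffice. By Lemma 3.1 at most $2p$ stages are repeated. Each stage costs $O(\kappa\log2K)$ Jacobian products. $\square$

## 4 Local convergence

We return to nonlinear constraints. Let $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, and let $\omega^*=(x^*,\lambda^*)$ be a KKT pair.

**Assumptions L.**

- L1. $f$ and $c$ are of class $C^2$ near $x^*$.
- L2. The $m$ singular values of $A=A(x^*)$ lie in $[1/\kappa,1]$.
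- L3. $H=\nabla^2_{xx}\mathcal L(\omega^*)$ satisfies $\|H\|\le1$, and $u^THu\ge\|u\|^2/K$ whenever $A^Tu=0$.

The matrix $H$ may be indefinite. A penalty term that makes it convex can raise the condition number to order $K^2$, so we transform the KKT system instead. The transformation uses the fact that the small eigenvalues of a suitably scaled KKT matrix are all positive; compare [8].

**Lemma 4.1.** Let $A$ and a symmetric $H$ satisfy the inequalities in L2 and L3. For $0<\delta\le1/128$ put $\theta=\sqrt\delta/45$, and take $\psi$ and $\hat A$ from Lemma 2.1 and (2.1) with accuracy $\theta^2$. Define
$$D=I-(1-\theta)\hat A\hat A^T,\qquad X=\begin{pmatrix}D&0\\0&\psi(A^TA)/\theta\end{pmatrix},\qquad M=X\begin{pmatrix}H&A\\A^T&0\end{pmatrix}X.$$
Then $E=(I-M)^4(I+M)^2$ satisfies (2.3) and $I-E\succeq I/(3K)$. The condition number of $X$ is at most $\kappa/\theta^2$.

**Proof.** The matrix $D$ is the identity on the null space of $A^T$ and has eigenvalues in $[\theta,\theta+\theta^2]$ on the range of $A$. So the eigenvalues of $X$ lie in $[\theta,\kappa/\theta]$.

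The blocks of $M$ are $H'=DHD$ and $A'=D\hat A/\theta$. We have $\|H'-PHP\|\le4\theta$. The matrix $A'$ has the same range as $A$ and singular values in $[1-\theta^2,1+\theta]$. Replacing $H'$ by $PHP$ and $A'$ by its polar factor thus changes $M$ by at most $5\theta$.

The resulting matrix has the eigenvalues $-1$ and $1$, each $m$ times, together with the $p$ eigenvalues of the reduced Hessian. By Weyl's inequality, the $m$ smallest eigenvalues of $M$ are within $5\theta$ of $-1$ and the $m$ largest are within $5\theta$ of $1$.

To bound the others from below, write $x=u+v$ with $u=Px$, and define $w$ by $A'w=v-(I-P)H'u$. Then
$$\|w\|\le\frac{\|v\|+2\theta\|u\|}{1-\theta^2}\le\sqrt2\|x\|.$$
For $z=(x,w)$ the mixed terms cancel, and
$$z^TMz=u^THu+v^TH'v+2\|v\|^2\ge\|x\|^2/K\ge\|z\|^2/(3K).$$
These vectors form a subspace of dimension $n=m+p$. Hence the remaining $p$ eigenvalues lie in $[1/(3K),1+5\theta]$.

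The nonnegative polynomial $(1-t)^4(1+t)^2$ is at most $2025\theta^2=\delta$ within $5\theta$ of $\pm1$, and at most $1-t$ on $[0,1]$. The assertions about $E$ follow. $\square$

**Theorem 4.1.** Under Assumptions L there is a ball $\mathcal B$ around $\omega^*$, independent of $\varepsilon$, with the following property. For every $\omega_0\in\mathcal B$ and $\varepsilon\le1/(K\kappa)$, a point with $\|\omega-\omega^*\|\le\varepsilon\|\omega_0-\omega^*\|$ can be computed with $O(\kappa\Phi)$ Jacobian products. The number of gradients of $f$ and of products with $\nabla^2_{xx}\mathcal L(\omega_0)$ is $O(\min\{p+\ell,\ell\sqrt K\})$. For a quadratic program, $\mathcal B$ is the whole space.

**Proof.** Put $\Psi(\omega)=(\nabla_x\mathcal L(\omega),c(x))$ and $\eta=1/(K\kappa)$. The derivative $\Psi'$ is continuous and is nonsingular at $\omega^*$. Choose $\mathcal B$ so that, for $\omega_0,\omega\in\mathcal B$,
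$$\|I-\Psi'(\omega_0)^{-1}\Psi'(\omega)\|\le\eta/3,$$
and the blocks of $\frac12\Psi'(\omega_0)$ satisfy L2 and L3 with $4\kappa$ and $4K$.

The step $d=-\Psi'(\omega_0)^{-1}\Psi(\omega)$ satisfies $\|\omega+d-\omega^*\|\le\frac\eta3\|\omega-\omega^*\|$. If it is computed with relative error $\eta/3$, the distance to $\omega^*$ still contracts by $\eta$. So $\lceil\ell/\log(K\kappa)\rceil\le2\ell/\log(K\kappa)$ such steps suffice.

Apply Lemma 4.1 to $\frac12\Psi'(\omega_0)$, and let $\pi(t)=(1-(1-t)^4(1+t)^2)/t$, which is a polynomial. Then $d=Xz^*$, where
$$(I-E)z^*=-\tfrac12\pi(M)X\Psi(\omega).$$
This is the minimization of (2.2) with $\varphi$ linear and $\nu=1/(12K)$. We solve it by repeated calls of Algorithm A, starting from zero. The matrix $E$ is the same in all steps, and $W$ is carried from each step to the next.

Take $\gamma=\frac12$ if $\ell\le p$, and $\gamma=\nu$ otherwise. For every $q$, (2.4) gives $\tau\ge\nu^2/8$, so $X$ has condition number $O(\kappa K^8)$. By Lemma 3.2, a number $O(\log(K\kappa)/\log(1/\gamma))$ of calls, fixed in advance, gives relative error $\eta/3$ in $d$. The total number of calls is $q=O(\ell/\log(1/\gamma))$, and we use this $q$ in (2.4).

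A product with $E$ takes six Hessian products and $O(\kappa\log(2/\tau))$ Jacobian products. Forming the right-hand side and recovering $d$ take the same order of work per step, and one gradient. It remains to apply (3.3).

If $\ell\le p$, then $q=O(p)$ and $Y=O(\ell\sqrt K)$. So there are $O(\min\{p,\ell\sqrt K\})$ trials and $O(\kappa\Phi)$ Jacobian products.

If $\ell>p$, then $q=O(\ell/\log12K)$ and $Y=O(qK)$. So there are $O(\ell)$ trials and $O(\kappa(p+q)\log2K)=O(\kappa\Phi)$ Jacobian products. $\square$

## 5 Lower bound

We now show that $\kappa\Phi$ cannot be improved. The algorithm may be randomized. It is given $f$ completely and knows that $c(0)=0$ and $x_0=0$. Only its Jacobian products are counted.

Fix $p\ge4$, $\kappa\ge5$, $K\ge1$ and $\varepsilon\le10^{-6}$. We say that *$N$ products suffice* if some algorithm with at most $N$ products achieves $\operatorname{err}(x)\le\varepsilon\Delta$ with probability at least $\frac12$ on every quadratic program satisfying Assumptions G with $n-m=p$, whatever $n$ is.

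The hard problem is a direct sum of blocks. As in [17], a block places two parts of the objective at the ends of a path. Our blocks depend on two parameters, and the output of an algorithm will be a polynomial in them. Fully constrained blocks use no degrees of freedom, so we can add as many as we need to bound this polynomial.

Put $r=\lfloor\kappa/5\rfloor$. For $t\in[0,1]$ take the unit vectors $e=(1,0)$ and $e'=(1-t,\sqrt{2t-t^2})$. Let $L_{3r}$ be the Laplacian of the path with $3r$ vertices. The *block* $(t,s)$ is the space $(\mathbb R^2)^{3r}$ with
$$\begin{aligned}
S&=\tfrac18L_{3r}\otimes I_2+sI,\\
Q&=\operatorname{diag}(ee^T,\dots,ee^T,\ I_2,\dots,I_2,\ e'e'^T,\dots,e'e'^T),\\
b&=(2r)^{-1/2}(e,\dots,e,\ 0,\dots,0,\ e',\dots,e'),
\end{aligned}$$
where each group has $r$ entries. The matrix $S$ will be $AA^T$, and the Hessian will be $H=I-(1-1/K)Q$.

The nonzero eigenvalues of $\frac18L_{3r}$ lie in $[1/(18r^2),\frac12]\subset[\kappa^{-2},\frac12]$. A block is *constrained* if $s\in[\kappa^{-2},\frac12]$, and then $S$ has spectrum in $[\kappa^{-2},1]$. It is *free* if $s=0$, and then the kernel of $S$ consists of the constant vectors and has dimension two.

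The projection of $b$ onto the constant vectors is
$$\bar b=\frac1{3\sqrt{2r}}(e+e',\dots,e+e'),\qquad\|\bar b\|^2=\frac{2-t}3\in\Big[\frac13,\frac23\Big].$$
On a free block, $\bar b$ is an eigenvector of the reduced Hessian with eigenvalue
$$\Lambda(t)=\frac1K+\Big(1-\frac1K\Big)\frac t3.$$
Put $\phi(x)=\bar b^Tx/\|\bar b\|^2$, so that $\phi(x)^2\le3\|x\|^2$. Let $\mathcal P$ be the finite dimensional space spanned by the words in $Q$ and $S$ that have at most $N$ letters $S$ and no two adjacent letters $Q$. Put $D=\lfloor N/(r+1)\rfloor\le5N/\kappa$.

**Lemma 5.1.** Let $\pi\in\mathcal P$.

(i) There is a polynomial $G$, of degree at most $D$ in $t$ and $N$ in $s$, such that $\phi(\pi b)=G(t,s)$ on every block.

(ii) If $\pi$ is the zero operator on a grid of blocks with $N+2$ values of $t\in(0,1]$ and $N+1$ values of $s$, then it is zero on every block.

**Proof.** Write the component at vertex $i$ as $\alpha_ie+\beta_ie'$. The operator $S$ mixes neighbouring $\alpha_i$, and separately neighbouring $\beta_i$, and it raises their degree in $s$ by at most one. The operator $Q$ maps $(\alpha_i,\beta_i)$ to $(\alpha_i+(1-t)\beta_i,0)$ on the left third and to $(0,\beta_i+(1-t)\alpha_i)$ on the right third.

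Let $d_L(i)$ and $d_R(i)$ be the distances from $i$ to these thirds. After a word with $j$ letters $S$ has been applied to $b$, the nonzero coefficients satisfy
$$(r+1)\deg_t\alpha_i+d_L(i)\le j,\qquad(r+1)\deg_t\beta_i+d_R(i)\le j.$$
This holds for $b$ and is preserved by $S$. It is preserved by $Q$ because the two thirds are at distance $r+1$. Since $\phi=(2r)^{-1/2}\sum_i(\alpha_i+\beta_i)$, part (i) follows.

For $t>0$ the vectors $e,e'$ form a basis. In this basis the entries of $\pi$ are polynomials of degree at most $N+1$ in $t$ and $N$ in $s$. This gives (ii) for $t>0$, and continuity gives it for $t=0$. $\square$

The next lemma reduces an arbitrary algorithm to a polynomial. Its use of random rotations is a known device; see [5].

**Lemma 5.2.** Suppose that $N$ products suffice. Take free blocks $(t_j,0)$, $0\le j\le k$, with $2(k+1)\le p$, and finitely many constrained blocks $(t_i',s_i)$. Let $(w_j)$ and $(w_i')$ be probability vectors. Then some polynomial $G$ with the degrees in Lemma 5.1(i) satisfies
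$$\sum_jw_j\big(1-\Lambda(t_j)G(t_j,0)\big)^2\le36\varepsilon,\qquad\sum_iw_i'\,G(t_i',s_i)^2\le36\varepsilon.\tag{5.1}$$

**Proof.** *The problem.* Let $\mathcal X_0$ be the direct sum of the given blocks. Let $\hat b$ equal $\sqrt{\Lambda(t_j)w_j}\,b$ on the free blocks and $\sqrt{w_i'}\,b$ on the constrained ones.

Let $\mathcal X_1$ be the direct sum of a grid of constrained blocks as in Lemma 5.1(ii). Append $R$ copies of $\mathcal X_1$, and $p-2(k+1)$ coordinates with $Q=S=0$. Put $\hat b=0$ on everything appended. Factor $S=A_0A_0^T$ with $A_0$ of full column rank. The problem
$$\min\ \tfrac12x^THx-\hat b^Tx\quad\text{subject to }A_0^Tx=0\tag{5.2}$$
satisfies Assumptions G and has $n-m=p$.

Its solution is $\sqrt{w_j/\Lambda(t_j)}\,\bar b$ on the free blocks and zero elsewhere. Thus $\|Hx^*\|^2\le x^{*T}Hx^*\le\frac23$. The free and the constrained parts of $\hat b$ have norm at most one, so $\Delta\le\frac13+\frac{10}3+1<5$.

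The function $\operatorname{err}$ is a sum of nonnegative terms over the blocks. Denote its part on $\mathcal X_0$ by $\operatorname{err}_0$. If $\pi$ and $G$ are as in Lemma 5.1(i), then
$$\operatorname{err}_0(\pi\hat b)\ge\frac16\sum_jw_j\big(1-\Lambda(t_j)G(t_j,0)\big)^2+\frac13\sum_iw_i'G(t_i',s_i)^2.$$
It is therefore enough to find $\pi\in\mathcal P$ with $\operatorname{err}_0(\pi\hat b)\le6\varepsilon$.

*The form of the output.* Let $U$ be Haar distributed among the orthogonal matrices commuting with $Q$. Let $V$ be an independent Haar orthogonal matrix of order $m$. Run the algorithm on the data $H$, $U\hat b$ and $A=UA_0V^T$, which is a rotation of (5.2). Write its output as $Ux$.

We reveal $U$ on a growing $Q$-invariant subspace $\mathcal U$, and $V$ on a growing subspace $\mathcal V$. Initially $\mathcal U=\operatorname{span}\{Q\hat b,(I-Q)\hat b\}$ and $\mathcal V=\{0\}$, which determines $f$. Given the past, the unrevealed parts of $U$ and $V$ remain Haar distributed.

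Consider a query $A^Tv$. Split the part of $v$ orthogonal to $U\mathcal U$ between the range and the kernel of $Q$. The preimages under $U$ of its nonzero components have independent uniform directions in the unrevealed parts of these two spaces. We generate these directions by projecting a fresh standard Gaussian vector $\xi\in\mathbb R^n$, and add them to $\mathcal U$. We then add $A_0^TU^Tv$ to $\mathcal V$ and reveal $V$ there, which determines the answer.

A query $Aw$ is treated in the same way. A fresh standard Gaussian $\xi'\in\mathbb R^m$ generates the new part of $V^Tw$, and we add the two components of $A_0V^Tw$ to $\mathcal U$. Finally, the preimage of the output is generated like that of a query vector.

By induction, after $j$ queries both $\mathcal U$ and $A_0\mathcal V$ lie in the span of the words with at most $j$ letters $S$, applied to $\hat b$ and to the vectors $\xi$ and $A_0\xi'$. Allowing unused vectors, we obtain
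$$x=\pi_0\hat b+\sum_{i=1}^{2N+1}\pi_i\zeta_i,\qquad\pi_i\in\mathcal P.\tag{5.3}$$
Here the $\zeta_i$ are independent centred Gaussian vectors, $N+1$ with covariance $I$ and $N$ with covariance $S$. The $\pi_i$ may depend on them.

*Removing the Gaussian terms.* Let $|\pi|$ be the Frobenius norm of $\pi$ on $\mathcal X_1$. By Lemma 5.1(ii) and finite dimensionality, the norm of $\pi$ on $\mathcal X_0$ is at most a constant times $|\pi|$. This constant does not depend on $R$.

The restrictions of the $\zeta_i$ to the $R$ copies are independent, with covariance at least $\kappa^{-2}I$. Apply the law of large numbers to their joint sample covariance matrix, whose order does not depend on $R$. With probability tending to one as $R\to\infty$, the squared norm of $\sum_{i\ge1}\pi_i\zeta_i$ on the copies is at least
$$\frac R{2\kappa^2}\sum_{i\ge1}|\pi_i|^2,$$
simultaneously for all choices of the $\pi_i$.

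On the copies $\hat b=0$, so this squared norm is at most $\operatorname{err}(x)$. With probability at least $\frac12$ we have $\operatorname{err}(x)\le5\varepsilon$. On the intersection of these events, $\sum_{i\ge1}|\pi_i|^2\le10\varepsilon\kappa^2/R$.

The law of the $\zeta_i$ on $\mathcal X_0$ does not depend on $R$. Hence for large $R$, with positive probability, the sum in (5.3) is so small on $\mathcal X_0$ that $\operatorname{err}_0(\pi_0\hat b)\le6\varepsilon$. $\square$

**Theorem 5.1.** Let $p\ge4$, $\kappa\ge5$, $K\ge1$ and $\varepsilon\le10^{-6}$. If $N$ products suffice, then $N=\Omega(\kappa\Phi)$.

**Proof.** We use a standard extrapolation estimate. Take the $k+1$ Chebyshev extremal points of an interval of length $\beta$, or one point if $k=0$. Let $l_j$ be the values of the Lagrange basis at a point at distance $a$ outside the interval. Their signs alternate, so $\sum|l_j|=T_k(1+2a/\beta)\le e^{2k\sqrt{a/\beta}}$. With the *extrapolation weights* $w_j=|l_j|/\sum_i|l_i|$, the Cauchy–Schwarz inequality gives
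$$\Big|\sum_jl_jy_j\Big|\le e^{2k\sqrt{a/\beta}}\Big(\sum_jw_jy_j^2\Big)^{1/2}\quad\text{for all }y_0,\dots,y_k.\tag{5.4}$$

*The constrained blocks.* We use a product grid with product weights. For $s$ take the $N+1$ extremal points of $[\kappa^{-2},\frac12]$, with the weights for extrapolation to $0$. For $t$ take the $D+1$ zeros of $T_{D+1}(2t-1)$, with equal weights. For any choice of free blocks, Lemma 5.2 provides a polynomial $G$. Put $g(t)=G(t,0)$.

By (5.1) and (5.4), the root mean square of $g$ over these $D+1$ zeros is at most $6\sqrt\varepsilon\,e^{4N/\kappa}$. By discrete orthogonality, each coefficient of $g$ in the basis $T_j(2t-1)$ is at most $\sqrt2$ times this number. For complex $|t|\le1$ the Chebyshev recurrence gives $|T_j(2t-1)|\le7^j$. Since $7^D\le e^{10N/\kappa}$,
$$\max_{|t|\le1}|g(t)|\le\Gamma:=12\sqrt\varepsilon\,e^{14N/\kappa}.\tag{5.5}$$

*The term $\ell$.* By (5.1), some free block has $|1-\Lambda(t_j)g(t_j)|\le\frac12$. Since $0<\Lambda(t_j)\le1$, this gives $\Gamma\ge\frac12$. As $e^{\ell/4}\ge24$, we obtain
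$$N\ge\kappa\ell/56.\tag{5.6}$$
If $K<100$, then $\Phi\le11\ell$, and a single free block completes the proof.

*The second term.* Let $K\ge100$. The zero of $\Lambda$ is $-a$, where $a=3/(K-1)\le6/K$. Put
$$k=\min\Big\{\Big\lfloor\frac p2\Big\rfloor-1,\Big\lfloor\frac{\ell\sqrt K}{100}\Big\rfloor\Big\}\ge1,\qquad\varrho=\frac{\ell\sqrt K}k\ge100,\qquad\beta=\frac{64k^2a}{\ell^2}.$$
Then
$$a+\beta\le\frac6K+\frac{384}{\varrho^2}\le\min\Big\{\frac14,\ \frac{400(1+\ell/k)^2}{\varrho^2}\Big\}.\tag{5.7}$$
Let $t_0,\dots,t_k$ be the extremal points of $[0,\beta]$, with the weights for extrapolation to $-a$.

The polynomial $y=1-\Lambda g$ satisfies $y(-a)=1$, and $|y|\le1+\Gamma\le3\Gamma$ on the unit disc. Let $\tilde y$ be its interpolant at the $t_j$. By (5.1) and (5.4), $|\tilde y(-a)|\le6\sqrt\varepsilon\,e^{\ell/4}\le\frac14$. Hermite's remainder formula now gives
$$\begin{aligned}
\frac34\le|y(-a)-\tilde y(-a)|&=\Big|\frac1{2\pi i}\oint_{|t|=1}\frac{y(t)}{t+a}\prod_{j=0}^k\frac{-a-t_j}{t-t_j}\,dt\Big|\\
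&\le4\Gamma\Big(\frac{4(a+\beta)}3\Big)^{k+1}\le\frac34e^{14N/\kappa}(a+\beta)^{k/2}.
\end{aligned}$$
Taking logarithms and using (5.7),
$$\frac{28N}\kappa\ge2k\log\frac\varrho{20}-2k\log\Big(1+\frac\ell k\Big)\ge\frac23k\log(1+\varrho)-2\ell.\tag{5.8}$$

Either $p/5\le k\le p$, or $k\ge\ell\sqrt K/200$. In both cases
$$k\log(1+\varrho)\ge\frac p{200}\log\Big(1+\frac{\ell\sqrt K}p\Big).$$
Together with (5.6) and (5.8), this proves the theorem. $\square$

**Corollary 5.1.** Let $p\ge4$, $\kappa\ge5$ and $\varepsilon\le10^{-6}$, and let the number of variables be unrestricted. Up to an absolute constant, the number of Jacobian products is optimal

(i) in Theorem 3.1, for all $K\ge1$;

(ii) in Theorem 3.2, when $p\le\ell K^{1/4}$;

(iii) in Theorem 4.1, already for quadratic programs, when $\varepsilon\le1/(2K\kappa^2)$.

**Proof.** Part (i) is Theorem 5.1. In case (ii), $\Phi\ge\ell+p\log(1+K^{1/4})\ge\ell+\frac p5\log2K$.

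For (iii), the problems in Theorem 5.1 satisfy Assumptions L, and their gradients and Hessians are known to the algorithm. Start from $\omega_0=0$. By (3.2) and $\|\lambda^*\|\le\kappa\|\nabla f(x^*)\|$, a point with $\|\omega-\omega^*\|\le\varepsilon\|\omega^*\|$ satisfies $\operatorname{err}(x)\le2K\kappa^2\varepsilon^2\Delta\le\varepsilon\Delta$. So Theorem 5.1 applies. $\square$
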